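\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Sequential Erasure with an Anisotropic Penalty\\
Runs Forever and Removes Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What is lost when the null-space projectors of successive probes are simply
multiplied together? With an isotropic ridge penalty the probes are orthogonal,
and each one costs the representation a dimension. A change of coordinates makes
the penalty anisotropic. We show that the number of updates and the number of
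lost dimensions then separate completely.

Consider a scalar least-squares or logistic probe in any dimension $d\geq2$.
Suppose that the penalty matrix has distinct eigenvalues, that the feature--label
cross-covariance is not one of its eigenvectors, and that the ridge weight receives
arbitrarily small independent jitter at each update. Almost surely the recurrence
never terminates, every finite product has rank $d-1$, and the products converge
to a map of rank exactly $d-2$. The limit loses the first probe direction and the
cross-covariance direction, and nothing else. Late probes alternate in a plane
spanned by two eigenvectors of the penalty.

For $r$-output least squares with full-QR removal, the limit loses exactly $2r$
dimensions under every sufficiently strong ridge schedule, with no jitter. Under
weak ridge, the count at a fixed score threshold can be arbitrarily large, and a
rank-one concept can produce a sawtooth score curve. In these settings a stopping
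rule fires because the features have shrunk relative to the regularizer. All
information that survived the first update is still present.
\end{abstract}

\section{Introduction}

Iterative null-space projection (INLP) alternates between training a linear probe
and projecting the features onto its null space \cite{inlp}. The number of rounds
needed to reach chance is sometimes read as the dimension of a concept, most
prominently in a recent study of video world models \cite{joseph}. Jin, Dong, Li,
and Chou \cite{jin} show that this number depends on the coordinates.

Their analysis distinguishes two implementations. The cumulative procedure
orthogonalizes each probe against its predecessors. The \emph{literal recurrence},
which they take from the video study, multiplies the raw projectors. They remark
that under a transported ridge penalty the literal recurrence can outlast the two
steps of their planar example, and they exclude it from their theorem. Their Adam
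experiment shows a related anomaly. In four dimensions, it accepts a capped mean
of 5.75 two-column updates, yet the product of the projectors still has rank about
two.

These observations raise a question that comes before any interpretation of the
count: \emph{how many dimensions does the literal recurrence remove, and which
ones?} One might expect an endless sequence of projections to exhaust the
representation, as it does in the plane. For a scalar label, we find that the
answer is two in every ambient dimension. One dimension is lost at the first
update, and the other is lost only in the limit.

Anisotropic penalties arise without being requested. If isotropic ridge is fitted
to features divided by fixed channel scales $\sigma_i$, and the coefficient is
mapped back before projection, then the penalty matrix is
$\operatorname{diag}(\sigma_i^2)$. Transporting isotropic ridge through an
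invertible map $A$ gives $A^\top A$.

This paper makes four contributions.
\begin{enumerate}
\item We prove that, apart from exceptional ridge weights, no update after the
first loses any information (Proposition~\ref{prop:freeze}).
\item We identify the limiting product for any number of outputs whenever the
cross-covariance does not contract superlinearly in some direction, and we verify
this condition for strong ridge (Theorem~\ref{thm:limit}).
\item For scalar least-squares and logistic probes, we prove that superlinear
contraction has probability zero under jitter, at every ridge strength. This gives
the two-dimension law (Theorem~\ref{thm:two}).
\item We show that weak ridge makes the fixed-threshold count diverge, and we
solve the shear example of \cite{jin} exactly
(Propositions~\ref{prop:weak} and~\ref{prop:shear}).
\end{enumerate}

\section{Related Work}

\paragraph{Iterative and one-shot erasure.}
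Ravfogel et al.\ prove that their probes are mutually orthogonal, so that the
product is itself a projector. They replace the product by an intersection formula
to control numerical error \cite{inlp}. The effect studied here occurs in exact
arithmetic. One INLP step is known to be suboptimal for regression \cite{rlace}.
Mean Projection, Spectral Attribute Removal, and LEACE cancel the cross-covariance
with a single edit \cite{mp,sal,leace}. The closest work is \cite{jin}, which
supplies the recurrence, the transported penalty, and the shear example. We know
of no earlier determination of the limiting product.

\paragraph{Two-cycles in iterative solvers.}
At infinite ridge weight, the cross-covariance follows the minimal residual
iteration for the inverse penalty matrix. Its asymptotic two-cycle goes back to
Akaike and Forsythe \cite{akaike,forsythe}. We borrow their monotonicity argument
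and the argument through finitely many limit points, in the form given by Faber,
Liesen, and Tich\'y \cite[Theorems 3.3, 3.4, and 4.3]{flt}. Colbrook, Stepaniants,
and Townsend recently settled the corresponding question for longer restarts
\cite{cst}. Those results concern residuals for a fixed matrix. At finite ridge
weight our matrix is rewritten by every update, monotonicity holds only up to an
error, and the object of interest is the whole product of projectors.

\begin{table}[ht]
\caption{Earlier results and their extensions in this paper.}
\centering\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.37\textwidth}p{0.39\textwidth}@{}}
\toprule
Setting & Previously established & Established here \\
\midrule
Orthogonal probes \cite{inlp} & The product projects out the span of all probes &
With anisotropy, finite products lose only the first probe \\
Literal recurrence \cite{jin} & It can exceed two steps; rank stalls in an experiment &
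Existence and exact kernel of the limit; asymptotic count \\
Minimal residual iteration \cite{akaike,forsythe,flt} & A two-cycle for a fixed matrix &
An almost sure two-cycle under feedback from the edited features \\
\bottomrule
\end{tabular}
\end{table}

\section{Lost Dimension and the Literal Recurrence}

\subsection{Probes, Schedules, and Estimands}

Let $X\in\mathbb R^d$ be a centered row feature, and let $\psi(V)$ be the risk of
the predictor $XV$ for $V\in\mathbb R^{d\times r}$. Expectations may refer to a
population or to a fixed training sample. We allow two probes.
\begin{itemize}
\item \emph{Least squares:} $Y\in\mathbb R^r$ is centered, second moments are
finite, and $\psi(V)=\frac12\mathbb E\|Y-XV\|^2$.
\item \emph{Logistic:} $r=1$, $Y\in\{0,1\}$ is nonconstant, $X$ is bounded, and
$\psi(v)=\min_t\mathbb E[\log(1+e^{Xv+t})-Y(Xv+t)]$.
\end{itemize}
Unmarked norms are Euclidean or operator norms. Put $C=\Cov(X,Y)$ and
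$L=\|\Cov(X)\|$. Both risks are convex and real analytic, and
\begin{equation}
\nabla\psi(V)=H(V)V-C,\qquad 0\preceq H(V)\preceq LI,
\label{eq:grad}
\end{equation}
with $H$ analytic. For least squares, $H=\Cov(X)$. For the logistic probe, the
optimal intercept is analytic by the implicit function theorem. The Hessian of
$\psi$ is a Schur complement lying between $0$ and $\Cov(X)/4$, and we take
$H(v)=\int_0^1\nabla^2\psi(tv)\,dt$.

A \emph{schedule} is a sequence of ridge weights $\lambda_k$ in a fixed interval
$[\lambda_-,\lambda_+]\subset(0,\infty)$. It is \emph{jittered} if the weights are
independent draws from a bounded density on that interval. The interval may be
arbitrarily short.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1: Literal sequential erasure.}
Fix a penalty matrix $\Gamma\succ0$ and start from $T_0=I$. For $k=0,1,\ldots$:
\begin{enumerate}
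\item Let $W_k$ minimize $\psi(T_kW)+\frac{\lambda_k}{2}\tr(W^\top\Gamma W)$.
Its score is $\Delta_k=\psi(0)-\psi(T_kW_k)$.
\item Terminate if $W_k=0$. Otherwise let $U_k$ be an orthonormal basis of
$\col W_k$.
\item Put $P_k=I-U_kU_k^\top$ and $T_{k+1}=T_kP_k$.
\end{enumerate}
\end{minipage}}
\end{center}

The \emph{count} at threshold $\tau>0$ is $K_\tau=\min\{k:\Delta_k<\tau\}$. Two
feature vectors have the same image under an edit $T$ exactly when their
difference, written as a column, lies in $\ker T^\top$. We call
$\dim\ker T^\top$ the \emph{lost dimension}. For a projector it equals the edit
rank $\rank(I-T)$ of \cite{jin}. In general it can be smaller.

We use two nondegeneracy conditions:
\[
\text{(A1)}\quad\rank[C,\Gamma C]=2r,
\qquad\qquad
\text{(A2)}\quad\Gamma\text{ has $d$ distinct eigenvalues}.
\]
For $r=1$, (A1) says that $C$ is nonzero and is not an eigenvector of $\Gamma$.

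Write $s_k=1/\lambda_k$, $\bar s=1/\lambda_-$, and $C_k=T_k^\top C$, so that
$C_{k+1}=P_kC_k$. By \eqref{eq:grad}, the probe satisfies
\begin{equation}
W_k=s_k\Omega_k,\qquad \Omega_k=M_k^{-1}C_k,\qquad
M_k=\Gamma+s_kT_k^\top H_kT_k,
\label{eq:normal}
\end{equation}
where $H_k=H(T_kW_k)$. Let $\gamma$ be the least eigenvalue of $\Gamma$, and let
$\kappa=(\|\Gamma\|+\bar sL)/\gamma$. Then
$\gamma I\preceq M_k\preceq\kappa\gamma I$.

The equation $\Gamma W+sT^\top\nabla\psi(TW)=0$ has a unique solution and a
positive-definite Jacobian in $W$ for every $s\geq0$. Hence $W$, $M$, and $\Omega$
are analytic functions of $(T,s)$ on $\{\|T\|\leq1\}\times[0,\bar s]$, meaning
that they extend analytically near each point. At $s=0$ we have
$\Omega=\Gamma^{-1}T^\top C$. No schedule uses this endpoint, but several proofs
compare with it.

\subsection{Later Updates Lose No Information}

\begin{proposition}[Constant rank at finite times]
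\label{prop:freeze}
Assume (A1). Under a jittered schedule, almost surely
\[
\rank C_k=r\quad\text{and}\quad\ker T_k^\top=\col W_0
\qquad\text{for every }k\geq1.
\]
For least squares with a constant weight $\lambda$, the same holds for all but
countably many $\lambda$.
\end{proposition}
\begin{proof}
Put $B=\Gamma^{-1}$. Suppose that $\rank[C_k,BC_k]=2r$, as is true for $k=0$.
With earlier weights fixed, $\Omega_k$ and $C_{k+1}$ are analytic in
$s_k\in[0,\bar s]$. At $s_k=0$,
\[
\Omega_k=BC_k,\qquad C_{k+1}=C_k-BC_k\alpha,\qquad
\alpha=(C_k^\top B^2C_k)^{-1}C_k^\top BC_k.
\]
At this value $C_{k+1}$ has rank $r$ and $C_k^\top BC_{k+1}=0$. Thus
\[
\alpha^\top\Omega_k^\top BC_{k+1}
=(C_k-C_{k+1})^\top BC_{k+1}=-C_{k+1}^\top BC_{k+1}
\]
is invertible. The analytic function $\det(\Omega_k^\top BC_{k+1})$ therefore has
finitely many zeros, and $s_k$ almost surely avoids them. Since
$\Omega_k^\top C_{k+1}=0$, it follows that $\rank[C_{k+1},BC_{k+1}]=2r$, and the
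induction continues.

The same determinant is the value of $\det(\Omega_k^\top\Omega_{k+1})$ at
$s_{k+1}=0$. Hence $U_k^\top U_{k+1}$ is almost surely invertible. Then $P_{k+1}$
is injective on $(\col U_k)^\perp$, which contains the range of $T_{k+1}^\top$.
This gives $\ker T_{k+2}^\top=\ker T_{k+1}^\top$, starting from
$\ker T_1^\top=\col W_0$.

For least squares with a common $s$, all these determinants are rational functions
of $s$. The same induction shows that they are defined and nonzero at $s=0$, so
each excludes only finitely many values.
\end{proof}

Thus $XT_1$ is a linear function of $XT_k$ for every $k\geq1$. An unregularized
attacker does exactly as well after any number of updates as after one.

\subsection{Contraction Is Almost Monotone}

While $C_k$ has rank $r$, let $N_k$ be an orthonormal basis of $\col C_k$. Define
\[
F_k=P_kN_k,\qquad \rho_k=\sigma_{\min}(F_k),\qquad \delta_k=\|T_kU_k\|_F.
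\]
If $\rho_k>0$, then $C_{k+1}$ has rank $r$ and $F_k=N_{k+1}S_k$, where
$S_k=N_{k+1}^\top N_k$. Equivalently,
\begin{equation}
N_k=U_k(U_k^\top N_k)+N_{k+1}S_k.
\label{eq:split}
\end{equation}
Because $\|T_{k+1}\|_F^2=\|T_k\|_F^2-\delta_k^2$, we have
$\sum_k\delta_k^2\leq d$. Consequently
\[
\eta_k:=\frac{\bar sL}{\gamma}\,\delta_k(\delta_k+\delta_{k+1})
\qquad\text{satisfies}\qquad
\sum_k\eta_k\leq\eta:=\frac{2d\bar sL}{\gamma}.
\]
Each probe differs from its infinite-ridge counterpart by $O(\delta_k)$, which is
only known to be square-summable. The next result shows that the effect on
$\rho_k$ is of second order, and hence summable.

\begin{proposition}[Summable loss of monotonicity]
\label{prop:mono}
Suppose that $C_k$ and $C_{k+1}$ have rank $r$.
\begin{enumerate}
\item[(a)] $M_kU_k=N_kR_k$ for a matrix $R_k$ with singular values in
$[\gamma,\kappa\gamma]$. Moreover,
\[
\sigma_{\min}(U_k^\top N_k)\geq\kappa^{-1},\qquad
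\|F_k\|\leq q:=\sqrt{1-\kappa^{-2}},\qquad
\Gamma^{-1}N_k=U_kR_k^{-1}+O(\delta_k).
\]
\item[(b)] $U_k^\top\Gamma U_{k+1}=0$ and $\|N_k^\top U_{k+1}\|\leq\eta_k$.
\item[(c)] $N_k^\top F_{k+1}=S_k^\top+E_k$ with $\|E_k\|\leq\eta_k$. In
particular, $\rho_{k+1}\geq\rho_k-\eta_k$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{eq:normal}, $M_kU_k$ has column space $\col C_k$ and singular values
in $[\gamma,\kappa\gamma]$. The three estimates follow, in order, from
\[
U_k^\top N_k=(U_k^\top M_kU_k)R_k^{-1},\qquad
F_k^\top F_k=I-N_k^\top U_kU_k^\top N_k,\qquad
\|(M_k-\Gamma)U_k\|\leq\bar sL\delta_k.
\]

(b) Since $T_{k+1}U_k=0$, we have $M_{k+1}U_k=\Gamma U_k$. Hence
$U_k^\top\Gamma\Omega_{k+1}=U_k^\top C_{k+1}=0$, which is the first claim. It
implies
\[
R_k^\top N_k^\top U_{k+1}=U_k^\top M_kU_{k+1}
=s_k(T_kU_k)^\top H_k(T_kU_{k+1}).
\]
The identity $T_k=T_{k+1}+T_kU_kU_k^\top$ gives
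$\|T_kU_{k+1}\|\leq\delta_{k+1}+\delta_k$, and the second claim follows.

(c) Expanding $P_{k+1}$ gives $E_k=-N_k^\top U_{k+1}U_{k+1}^\top N_{k+1}$. Then
$\rho_{k+1}\geq\sigma_{\min}(N_k^\top F_{k+1})\geq\rho_k-\eta_k$.
\end{proof}

\subsection{The Limit Loses One More Block}

\begin{theorem}[Limit of the full-QR recurrence]
\label{thm:limit}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For any schedule along which every $C_k$ has rank $r$, the limit
$\rho=\lim\rho_k$ exists. If $\rho>0$, then $T_k$ converges to a matrix
$T_\infty$, and
\[
\ker T_\infty^\top=\ker T_k^\top\oplus\col C\qquad\text{for all large }k.
\]
In that case there is an orthogonal projector $\Pi$ onto the span of $2r$
eigenvectors of $\Gamma$ such that $(I-\Pi)[U_k,N_k]\to0$ and $T_\infty\Pi=0$.
Also $K_\tau=\Theta(\log(1/\tau))$ as $\tau\to0$.
\item[(ii)] There is a finite $\lambda_*$ such that every schedule with
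$\lambda_-\geq\lambda_*$ satisfies the conclusion of
Proposition~\ref{prop:freeze} and has $\rho>0$. Its limit has
$\ker T_\infty^\top=\col[W_0,C]$, of dimension exactly $2r$.
\end{enumerate}
\end{theorem}
\begin{proof}
The sequence $\rho_k-\sum_{j\geq k}\eta_j$ is bounded and nondecreasing, so $\rho$
exists. Suppose that $\rho>0$.

\emph{Successive subspaces approach each other.}
Put $\theta_k=\|(I-N_kN_k^\top)N_{k+2}\|$. Proposition~\ref{prop:mono}(c) gives
\begin{align*}
\rho_{k+1}^2\theta_k^2\leq\|(I-N_kN_k^\top)F_{k+1}\|_F^2
&=\|S_{k+1}\|_F^2-\|S_k^\top+E_k\|_F^2\\
&\leq\|S_{k+1}\|_F^2-\|S_k\|_F^2+2r\eta_k.
\end{align*}
Summing over $k$ shows that $\sum\theta_k^2<\infty$.

Let $\Pi_k$ be the orthogonal projector onto $\col[N_k,N_{k+1}]$. The Gram matrix
of these $2r$ columns is at least $(1-q)I$, so they form a uniformly
well-conditioned basis. By \eqref{eq:split}, $[U_k,N_{k+1}]$ is an orthonormal
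basis of the same space. Since all the $\Pi_k$ have equal rank,
\begin{equation}
\|\Pi_{k+1}-\Pi_k\|=\|(I-\Pi_k)\Pi_{k+1}\|=O(\theta_k).
\label{eq:turn}
\end{equation}

\emph{They converge to an invariant subspace of $\Gamma$.}
The last estimate in Proposition~\ref{prop:mono}(a), applied at $k$ and $k+1$ and
combined with \eqref{eq:turn}, yields
\[
\|(I-\Pi_k)\Gamma^{-1}\Pi_k\|=O(\theta_k+\delta_k+\delta_{k+1}).
\]
The commutators $\Pi_k\Gamma^{-1}-\Gamma^{-1}\Pi_k$ are therefore square-summable.
By (A2), so are the off-diagonal entries of $\Pi_k$ in an eigenbasis of $\Gamma$.
Each diagonal entry $p$ has $p(1-p)$ equal to the sum of the squared off-diagonal
entries in its row. Thus $\Pi_k$ differs by a square-summable error from a
diagonal matrix with entries in $\{0,1\}$. By \eqref{eq:turn}, that matrix is
eventually a constant $\Pi$ of rank $2r$. With $\zeta_k=\|\Pi_k-\Pi\|$, we have
$\sum\zeta_k^2<\infty$, and both $\|(I-\Pi)U_k\|$ and $\|(I-\Pi)N_k\|$ are at most
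$\zeta_k$.

\emph{The products converge.}
The increment
\[
(T_{k+1}-T_k)(I-\Pi)=-(T_kU_k)\,U_k^\top(I-\Pi)
\]
has norm at most $\delta_k\zeta_k$, which is summable. Hence $T_k(I-\Pi)$
converges. Next let $G_k=[U_k,U_{k+1}]$. Proposition~\ref{prop:mono}(b) gives
$G_k^\top\Gamma G_k\succeq\gamma I$. Also $(I-\Pi)G_k\to0$ and $T_kG_k\to0$. For
large $k$, $\Pi G_k$ is therefore a uniformly well-conditioned basis of $\col\Pi$
whose image under $T_k$ tends to zero. Hence $T_k\Pi\to0$, and $T_k$ converges.

\emph{The kernel.}
Since $\|C_{k+1}\|_F\leq q\|C_k\|_F$, the space $\ker T_\infty^\top$ contains
$\col C$. It also contains every $\ker T_k^\top$, and the sum is direct because
$C_k$ has rank $r$.

Conversely, fix $x\in\ker T_\infty^\top$. Put $x_k=T_k^\top x$ and
$y_k=(I-\Pi_k)x_{k+1}$. As $x_{k+1}\perp U_k$, we have
$x_{k+1}-y_k\in\col N_{k+1}$. We also have $x_{k+2}-x_{k+1}\in\col U_{k+1}$. Both
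spaces are annihilated by $I-\Pi_{k+1}$, so $y_{k+1}=(I-\Pi_{k+1})y_k$. Using
$\Pi_ky_k=0$, we obtain
\[
\|y_{k+1}\|^2\geq\bigl(1-\|\Pi_{k+1}-\Pi_k\|^2\bigr)\|y_k\|^2.
\]
By \eqref{eq:turn}, these factors have a positive infinite product from some
index $k_0$ that does not depend on $x$. Since $y_k\to0$, it follows that $y_k=0$
for all $k\geq k_0$. Thus $T_{k+1}^\top x\in\col(T_{k+1}^\top C)$, which means
that $x\in\ker T_{k+1}^\top+\col C$.

\emph{The count.}
Comparing the penalized objective at $W_k$ and at $0$ gives
$\Delta_k\geq\tr(W_k^\top\Gamma W_k)/(2s_k)$. Convexity gives
$\Delta_k\leq\tr(C_k^\top W_k)$. By \eqref{eq:normal},
\begin{equation}
\frac{\|C_k\|_F^2}{2\kappa^2\gamma\lambda_+}\leq\Delta_k
\leq\frac{\|C_k\|_F^2}{\gamma\lambda_-}.
\label{eq:score}
\end{equation}
The ratios $\|C_{k+1}\|_F/\|C_k\|_F$ lie in $[\inf_j\rho_j,q]\subset(0,1)$. This
proves (i).

\emph{Strong ridge.}
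As $\lambda_-\to\infty$, $\eta$ tends to zero and $\kappa$ stays bounded.
Meanwhile $\rho_0$ tends to its value at $s_0=0$, which is positive by (A1). Hence
$\rho_0>(1+\kappa)\eta$ for all large $\lambda_-$. Induction with
Proposition~\ref{prop:mono}(c) then gives $\rho_k\geq\rho_0-\eta>\kappa\eta$ for
every $k$. By \eqref{eq:split},
\[
(U_{k+1}^\top U_k)(U_k^\top N_k)=U_{k+1}^\top N_k-(U_{k+1}^\top N_{k+1})S_k,
\]
and the right side has least singular value at least $\rho_k/\kappa-\eta_k>0$.
Thus every $U_k^\top U_{k+1}$ is invertible. As in
Proposition~\ref{prop:freeze}, $\ker T_k^\top=\col W_0$ for all $k\geq1$, and (i)
completes the proof.
\end{proof}

\subsection{Scalar Probes Lose Exactly Two Dimensions}

For weak ridge, the total error $\eta$ is large, and
Proposition~\ref{prop:mono} no longer prevents $\rho_k\to0$. We exclude this
possibility by showing that it is unstable. The argument needs a bound on the
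probability that jitter lands near a cancellation, uniformly over all edit
histories. Such Remez-type bounds for analytic families are known
\cite{ry,brudnyi}. We include a proof of the form we use.

\begin{proposition}[Uniform small-value bound]
\label{prop:remez}
Let $\mathcal K\subset\mathbb R^m$ be compact, and let $g$ be real analytic on
$\mathcal K\times[0,\bar s]$. There are $\Lambda,\beta>0$ such that, for every
$T\in\mathcal K$ with $g(T,\cdot)\not\equiv0$ and every $\varepsilon>0$,
\[
\operatorname{Leb}\bigl\{s\in[0,\bar s]:
|g(T,s)|\leq\varepsilon\max_t|g(T,t)|\bigr\}\leq\Lambda\varepsilon^\beta.
\]
\end{proposition}
\begin{proof}
The ring of analytic germs at a point is Noetherian. Near each point, some
derivative $\partial_s^{p+1}g$ is therefore a combination of
$g,\ldots,\partial_s^pg$ with analytic coefficients. Differentiating this relation
shows that the same holds for every larger $p$. By compactness, there are $p\geq1$
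and $\Lambda_1$ such that $J=(g,\ldots,\partial_s^pg)$ satisfies
$\|\partial_sJ\|\leq\Lambda_1\|J\|$ everywhere on $\mathcal K\times[0,\bar s]$.

Fix $T$ and let $J_*=\max_s\|J(T,s)\|\geq\max_s|g(T,s)|$. Gr\"onwall's inequality
gives $\|J(T,s)\|\geq e^{-\Lambda_1\bar s}J_*$ for all $s$, and $J(T,\cdot)$ is
$\Lambda_1J_*$-Lipschitz. We can thus split $[0,\bar s]$ into a bounded number of
intervals, on each of which $|\partial_s^jg|\geq J_*/\Lambda_2$ for some
$j\leq p$. The number of intervals and $\Lambda_2$ do not depend on $T$.

An interval with $j=0$ contributes nothing when $\varepsilon<1/\Lambda_2$. For
$j\geq1$ we use the standard sublevel estimate: if $|h^{(j)}|\geq\mu$ on an
interval, then $\{|h|\leq t\}$ has measure at most $O_j((t/\mu)^{1/j})$ there
\cite{ccw}. Summing over the intervals proves the claim with $\beta=1/p$.
\end{proof}

For $r=1$ we write $c$, $c_k$, and $w_k$ for $C$, $C_k$, and $W_k$. We fix signs
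by taking $n_k=c_k/\|c_k\|$ and $u_k=w_k/\|w_k\|$.

\begin{theorem}[Two-dimension law]
\label{thm:two}
Consider a scalar least-squares or logistic probe satisfying (A1) and (A2). Under
any jittered schedule, the following hold almost surely.
\begin{enumerate}
\item[(a)] The recurrence never terminates, and $\rank T_k=d-1$ for all $k\geq1$.
\item[(b)] $T_k$ converges to a matrix of rank $d-2$, with
$\ker T_\infty^\top=\spn(w_0,c)$.
\item[(c)] The directions $u_{2k}$ and $u_{2k+1}$ converge. Their limits span the
same plane as two eigenvectors of $\Gamma$.
\item[(d)] The ratio $\|c_{k+1}\|/\|c_k\|$ converges to some $\rho\in(0,1)$, and
\[
K_\tau\sim\frac{\log(1/\tau)}{2\log(1/\rho)}\qquad\text{as }\tau\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Proposition~\ref{prop:freeze}. The main task is to show that the event
$\mathcal E=\{\rho_k\to0\}$ has probability zero. We work in an orthonormal basis
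in which $\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_d)$. Let
$\mathcal F_k$ be generated by $s_0,\ldots,s_{k-1}$.

\emph{Step 1: comparison with other ridge weights.}
For $s\in[0,\bar s]$, let $\omega(s)$ be the vector $\Omega_k$ that would result
from choosing $s_k=s$. Define
\[
f(s)=n_k-\frac{\omega(s)^\top n_k}{\|\omega(s)\|^2}\,\omega(s),\qquad
D_l=\max_s|f_l(s)|,\qquad D=\max_lD_l,
\]
where $l$ indexes coordinates and the dependence on $k$ is suppressed. These
objects are $\mathcal F_k$-measurable, and
\begin{equation}
f(s_k)=\rho_kn_{k+1},\qquad 0<\rho_k/\sqrt d\leq D\leq1.
\label{eq:actual}
\end{equation}
The function $\|\omega\|^2\|c_k\|f_l=\|\omega\|^2(c_k)_l-(\omega^\top c_k)\omega_l$
is analytic in $(T_k,s)$ on the compact set $\{\|T\|\leq1\}\times[0,\bar s]$. As
$s$ varies, $\|\omega\|^2$ changes by a factor of at most $\kappa^2$. So the bound
of Proposition~\ref{prop:remez} applies to each $f_l$, with constants independent
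of $T_k$.

Let $Z_k\leq1$ be the minimum of $|f_l(s_k)|/D_l$ over the indices with $D_l>0$.
Since $s_k$ has a bounded density and is independent of $\mathcal F_k$,
\begin{equation}
\mathbb P(Z_k\leq\varepsilon\mid\mathcal F_k)\leq\Lambda\varepsilon^\beta
\label{eq:small}
\end{equation}
for deterministic $\Lambda,\beta>0$. In particular every $Z_k$ is almost surely
positive, and $\mathbb E[Z_k^{-\beta/2}\mid\mathcal F_k]$ is uniformly bounded.
Markov's inequality and the Borel--Cantelli lemma give a constant $\Lambda'$ such
that, almost surely,
\begin{equation}
Z_0Z_1\cdots Z_{m-1}\geq e^{-\Lambda'm}\qquad\text{for all large }m.
\label{eq:product}
\end{equation}

\emph{Step 2: on $\mathcal E$, small coordinates persist.}
We have $u_k^\top n_k=\sqrt{1-\rho_k^2}$, so $u_k-n_k\to0$ on $\mathcal E$.
Proposition~\ref{prop:mono}(a) then gives $\Gamma^{-1}n_k-n_k/R_k\to0$. By (A2),
the distance from $n_k$ to the set of signed coordinate vectors tends to zero.

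Write $n=n_k$, denote its coordinates by $n^{(l)}$, and let $i=i(k)$ index the
largest in absolute value. At $s=0$,
\[
f_l(0)=(1-\alpha/\gamma_l)\,n^{(l)},\qquad
\alpha=\frac{n^\top\Gamma^{-1}n}{n^\top\Gamma^{-2}n}=\gamma_i+o(1).
\]
Hence there is $b\in(0,1)$, depending only on $\Gamma$, such that on $\mathcal E$,
for all large $k$ and all $l\neq i$,
\begin{equation}
D_l\geq|f_l(0)|\geq b|n^{(l)}|,\qquad |n^{(l)}-f_l(0)|\geq b|n^{(l)}|.
\label{eq:minor}
\end{equation}

\emph{Step 3: on $\mathcal E$, the largest coordinate persists to second order.}
Set $\varepsilon_0^2=b^3/(16d)$. Call step $k$ \emph{spread} if at least two
indices satisfy $D_l\geq\varepsilon_0D$. This property is
$\mathcal F_k$-measurable. By \eqref{eq:small}, there is $z>0$ with
$\mathbb P(Z_k\geq z\mid\mathcal F_k)\geq\frac12$ for all $k$.

At a spread step with $Z_k\geq z$, equation \eqref{eq:actual} shows that $n_{k+1}$
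has two coordinates of size at least $z\varepsilon_0/\sqrt d$. By L\'evy's
conditional Borel--Cantelli lemma, infinitely many spread steps almost surely
produce infinitely many such vectors. Step 2 excludes this on $\mathcal E$. Thus,
almost surely on $\mathcal E$, only finitely many steps are spread.

At every sufficiently late step, we claim that
\begin{equation}
D_i\geq b^2D^2/8.
\label{eq:major}
\end{equation}
Choose $j$ with $D_j=D$. If $j=i$, the claim follows from $D\leq1$, so assume that
$j\neq i$. For every $s$, the vector $f$ is an orthogonal projection of $n$. Hence
$f^\top(n-f)=0$ and $\|n-f\|\leq1$, and therefore
\[
|f_i|\geq|f_i(n^{(i)}-f_i)|
\geq|f_j(n^{(j)}-f_j)|-\sum_{l\neq i,j}|f_l|\,|n^{(l)}-f_l|.
\]
The step is not spread, so by \eqref{eq:minor} the sum is at most
$2d\varepsilon_0^2D^2/b=b^2D^2/8$. If $D\geq2|n^{(j)}|$, the first term on the
right is at least $D^2/2$ at a maximizer of $|f_j|$. If $D<2|n^{(j)}|$, then
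\eqref{eq:minor} shows that it is at least $b^2D^2/4$ at $s=0$. Either case gives
\eqref{eq:major}.

\emph{Step 4: a bounded quantity would diverge.}
Let $\Phi_k\leq1$ be the product of the three largest absolute coordinates of
$n_k$, with $\Phi_k=0$ if $d=2$. For $d\geq3$, let $i,l,l'$ index those
coordinates. Almost surely on $\mathcal E$, equations \eqref{eq:actual},
\eqref{eq:minor}, and \eqref{eq:major} give, for all large $k$,
\[
\Phi_{k+1}\geq\frac{|f_i(s_k)f_l(s_k)f_{l'}(s_k)|}{\rho_k^3}
\geq\frac{Z_k^3D_iD_lD_{l'}}{\rho_k^3}
\geq\frac{b^4}{8d}\,\frac{Z_k^3}{\rho_k}\,\Phi_k.
\]
Products of the factors $1/\rho_k$ grow faster than every exponential. By
\eqref{eq:product}, products of the other factors decay at most exponentially. If
$\Phi_k$ were positive at any such late step, it would tend to infinity. Hence
$\Phi_k=0$ for all large $k$.

Every late $n_k$ thus has at most two nonzero coordinates. By \eqref{eq:minor},
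\eqref{eq:major}, and $Z_k>0$, its support is contained in that of $n_{k+1}$. All
late $n_k$ therefore lie in one plane, and by \eqref{eq:split} so do the $u_k$.
Within a plane, the relations $u_k^\top\Gamma u_{k+1}=0$ force $u_{k+2}=\pm u_k$.
The relations $n_{k+1}\perp u_k$ then force $n_{k+3}=\pm n_{k+1}$. So
$\rho_k=|n_k^\top n_{k+1}|$ is eventually constant, and it is positive by (a).
This contradicts $\rho_k\to0$, and we conclude that $\mathbb P(\mathcal E)=0$.

\emph{Step 5: conclusion.}
Theorem~\ref{thm:limit}(i) and Proposition~\ref{prop:freeze} now give (b). Since
$\rho_k=\|c_{k+1}\|/\|c_k\|\to\rho\in(0,q]$, equation \eqref{eq:score} gives
$\Delta_k>0$ and $\log\Delta_k=2k\log\rho+o(k)$. This proves (d).

For (c), Proposition~\ref{prop:mono}(c) reads
$\rho_{k+1}n_k^\top n_{k+2}=\rho_k+o(1)$, so $n_{k+2}-n_k\to0$.
Proposition~\ref{prop:mono}(a) gives
$u_k-\Gamma^{-1}n_k/\|\Gamma^{-1}n_k\|\to0$. Every limit point $n$ of $(n_k)$
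therefore lies on the unit circle of $\col\Pi$ and satisfies
$\sin^2\angle(n,\Gamma^{-1}n)=\rho^2$. The left side is analytic on that circle
and vanishes at the eigenvectors, so there are finitely many solutions. A bounded
sequence with vanishing increments and finitely many limit points converges. Hence
$n_{2k}$ and $n_{2k+1}$ converge, and so do $u_{2k}$ and $u_{2k+1}$. The last two
limits are $\Gamma$-orthogonal unit vectors in $\col\Pi$, so they span it.
\end{proof}

One probe projection followed by one Mean Projection also loses exactly
$\spn(w_0,c)$. The infinite recurrence and this two-step edit therefore retain the
same information. The late probe directions need not lie in the lost plane. They
lie asymptotically in one of $\binom d2$ planes fixed by the penalty. For a
standardization penalty with distinct scales, they concentrate on two individual
channels, however many channels carry the concept.

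The lost dimension is also stable under changes of coordinates. For $d\geq2$ and
$c\neq0$, the transported pair $(A^\top\Gamma A,A^\top c)$ violates (A1) or (A2)
only on a proper algebraic set of matrices $A$. Thus almost every
reparameterization gives the same answer, two.

\section{Results at a Fixed Threshold}

The preceding theorems describe the full trajectory. Applications stop at a fixed
score. This section treats that case for least squares with a constant weight
$\lambda$.

\subsection{Weak Ridge Makes the Count Diverge}

Assume that $\Cov(X)\succ0$, and let $W^\circ=\Cov(X)^{-1}C$. Let $V^\circ$
minimize $\psi$ among matrices whose columns are orthogonal to $\col W^\circ$.
These are the first two probes of unregularized cumulative erasure. Put
$\Delta^\circ=\psi(0)-\psi(V^\circ)$.

\begin{proposition}[The second score repeats]
\label{prop:weak}
If $W^{\circ\top}\Gamma V^\circ$ is invertible, then $\Delta_k\to\Delta^\circ$ as
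$\lambda\to0$ for every fixed $k\geq1$. Hence $K_\tau\to\infty$ for every
$\tau\in(0,\Delta^\circ)$.
\end{proposition}
\begin{proof}
Let $\mathcal V=\col[W^\circ,V^\circ]$ and $\mathcal V_0=\col W^\circ$, and let
$\mathcal V_1$ be the $\Gamma$-orthogonal complement of $\mathcal V_0$ in
$\mathcal V$. Both $\mathcal V_0$ and $\mathcal V_1$ have dimension $r$, and the
hypothesis says that $\mathcal V_1\cap\mathcal V_0^\perp=\{0\}$. Let $T_k^\circ$
be the product of the first $k$ orthogonal projectors with kernels
$\mathcal V_0,\mathcal V_1,\mathcal V_0,\ldots$. For $k\geq1$ it has range
$\mathcal V_0^\perp$, and its kernel is the last subspace in that list. It
preserves $\mathcal V$ and is the identity on $\mathcal V^\perp$.

We show by induction that $T_k\to T_k^\circ$, which is clear for $k=1$. Suppose
that it holds at $k$. Since $\rank T_k\leq d-r=\rank T_k^\circ$, the ranks agree
for small $\lambda$, and the nonzero singular values of $T_k$ stay bounded away
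from zero. The ridge solution therefore converges to the minimizer $W$ of
$\psi(T_k^\circ W)$ with least $\Gamma$-norm.

This minimizer solves $T_k^\circ W=V^\circ$, so it has rank $r$ and columns in
$\mathcal V$. Its columns are also $\Gamma$-orthogonal to $\ker T_k^\circ$. Thus
$\col W$ is the next subspace in the alternating list. It follows that
$T_{k+1}\to T_{k+1}^\circ$ and $\Delta_k\to\Delta^\circ$. Finally,
$\lim\Delta_0\geq\Delta^\circ$, which gives the claim about $K_\tau$.
\end{proof}

In this regime the procedure counts one predictor, $XV^\circ$, many times.

\subsection{A Rank-One Concept Produces a Sawtooth}

Following \cite{jin}, let $\xi,\nu$ be independent standard Gaussians, and set
$X=(\xi+a\nu,\nu)$ and $Y=\operatorname{sign}(\xi)$ with $a\neq0$. With $h=1+a^2$,
the transported penalty is
$\Gamma=\left[\begin{smallmatrix}h&a\\a&1\end{smallmatrix}\right]$. Since
$\operatorname{Var}(Y)=1$, the $R^2$ of probe $k$ is $2\Delta_k$.

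\begin{proposition}[Exact shear trajectory]
\label{prop:shear}
Put $\rho=|a|/\sqrt h$ and $v=(a^2+h^2)/h$. For every $\lambda>0$ and $k\geq1$,
\[
2\Delta_k=\frac{2a^2}{\pi(a^2+h^2)}
\left[1-\Bigl(\frac{\mu_k}{v+\mu_k}\Bigr)^2\right],\qquad
\mu_k=\begin{cases}\lambda h\rho^{2-2k},&k\text{ odd},\\
\lambda\rho^{2-2k},&k\text{ even}.\end{cases}
\]
The score rises from each odd step to the next exactly when $|a|>1$.
\end{proposition}
\begin{proof}
The first direction is $u_0=(1,-a)^\top/\sqrt h$. Its removal leaves the scalar
$Z=(a\xi+h\nu)/\sqrt h$, which has variance $v$ and satisfies
$\Cov(Z,Y)^2=2a^2/(\pi h)$. Induction with Proposition~\ref{prop:mono}(b) shows
that the directions alternate between $\pm u_0$ and $\pm(0,1)^\top$, and that
$XT_k=\pm\rho^{k-1}Zn_k^\top$ with $|n_k^\top u_k|=h^{-1/2}$.

A coefficient $tu_k$ thus gives the predictor $t'Z$, where
$t'^2=t^2\rho^{2k-2}/h$. The value $u_k^\top\Gamma u_k$ is $1$ for odd $k$ and
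$1/h$ for even $k$, so $\lambda t^2u_k^\top\Gamma u_k=\mu_kt'^2$. The displayed
score is that of scalar ridge regression on $Z$ with weight $\mu_k$. It decreases
in $\mu_k$, and $\mu_{k+1}/\mu_k=a^{-2}$ for odd $k$.
\end{proof}

Take $a=1$, $\lambda=10^{-4}$, and the acceptance rule $R^2\geq.1$. A probe with
$k\geq1$ passes when $\mu_k$ is below about $2.16$. Since
$\mu_{13}=\mu_{14}=.8192$ and $\mu_{15}=3.2768$, the recurrence accepts 15 updates
in a two-dimensional representation.

The sawtooth parallels the known oscillation of the gradient norm in steepest
descent \cite{nsz}. Joseph et al.\ observe a sawtooth in their erasure curves and
find it consistent with paired sine--cosine features \cite{joseph}.
Proposition~\ref{prop:shear} shows that one latent scalar can produce this shape.
It does not identify the cause of their curves.

\section{Limitations}

The results concern exact arithmetic and exact minimizers of a fixed risk.
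Proposition~\ref{prop:freeze} agrees with the rank observed in the Adam experiment
of \cite{jin}, but we do not model Adam or held-out noise, and we report no
experiments. The theorems do not apply to isotropic penalties or to
implementations that orthogonalize the probes cumulatively.

Lost dimension is an exact rank. The surviving singular values can be very small,
so noise or finite precision can destroy information that the edit itself retains.

Two extensions remain unproved. For a constant weak ridge weight, the limit is
identified only under the condition $\rho>0$ of Theorem~\ref{thm:limit}(i). Some
exceptional set is unavoidable there, because least squares terminates after one
update whenever $c$ is an eigenvector of $\Cov(X)+\lambda\Gamma$. For $r\geq2$, we
prove $\rho>0$ only for strong ridge. We also do not determine which eigenvectors
of $\Gamma$ are selected, or treat repeated eigenvalues in the limit theorems.

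\section{Conclusion}

Under a generic anisotropic penalty and a jittered ridge weight, literal erasure
of a scalar concept loses one dimension at its first update and one more in the
limit. The intervening updates are invertible on the surviving features. Their
number records how long it takes to shrink the cross-covariance until a
regularized probe stops using it. A study that multiplies raw projectors should
therefore report the singular values of the product alongside the count, and
should test erasure with an attacker that is allowed to rewhiten the edited
features.

\end{document}
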